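\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathbb D}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\bu}{\mathbf u}
\newcommand{\eone}{\mathbf e_1}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\tr}{tr}

\title{Bayesian model predictive control on the plant at hand:\\
Sharp worst-case rates for the regret without cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal model predictive control (MPC) plans without noise and is in general suboptimal even when its model is correct. Bayesian MPC runs such a controller with parameters drawn from the posterior. Averaged over the prior, its regret against the MPC with the true parameters is $\tilde O(\sqrt T)$ after $T$ episodes. Since this benchmark can be beaten, gains on some plants may hide losses on others. We determine the worst-case regret when such cancellation is not allowed. We assume Gaussian noise, bounded inputs, Lipschitz dynamics and locally Lipschitz, at most quadratic costs that are affine in a bounded parameter, and uniform quadratic growth of the MPC objective around its minimizer. For $n$ states and up to logarithms, the rate is $T^{(n+3)/(n+4)}$ if the MPC objective has a Lipschitz gradient, and $T^{(2n+3)/(2n+4)}$ if nonsmooth terms such as exact penalties are admitted. Both rates are attained by linear systems with convex costs and one unknown scalar. Running the best of $K\le T$ posterior samples divides these rates by $K$ until they reach $\sqrt T$, and this trade-off is also sharp up to logarithms. If the noise is only sub-Gaussian, the regret without cancellation can be linear.
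\end{abstract}

\noindent\textbf{Keywords:} posterior sampling, predictive control, suboptimal planning, regret bounds, lower bounds

\section{Introduction}

A controller that learns is installed on one particular plant, and it is judged by its performance there. Guarantees for Bayesian learning methods, on the other hand, usually concern an average over all plants that the prior allows. For posterior sampling with an exact planner \citep{Strens2000} the two views agree. The regret is nonnegative, so by Markov's inequality a small average implies a small regret on most plants \citep[Appendix~A]{Osband2013}. This applies to the $\tilde O(\sqrt T)$ bounds for parametric continuous control of \citet{Osband2014} and \citet{Fan2021}, and to the Gaussian process bounds of \citet{Flynn2026}.

Exact planning is rarely possible for constrained stochastic systems. \citet{Wabersich2020a} therefore proposed Bayesian MPC, which passes one posterior sample per episode to a nominal soft-constrained MPC. They proved a $\tilde O(\sqrt T)$ bound on the Bayesian regret against the same MPC with the true parameters, and extended the analysis in \citet{Wabersich2020b}. Their benchmark ignores the noise, however, so a wrong model can outperform the right one. The regret then has no sign and Markov's inequality is unavailable. In particular, the bound does not imply that the sampled controllers approach the performance of the benchmark, as both papers suggest they do. We ask whether they do, and how fast.

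Related effects are known for bandits. \citet{Wang2018} constructed an approximation oracle under which Thompson sampling has linear regret. \citet{Bubeck2020} gave priors on loss sequences for which the regret is linear, with either sign, a constant fraction of the time. Closest to our question, \citet{Kong2021} compared Thompson sampling with a greedy oracle to the greedy solution for the true parameters, counting only losses. They obtained nearly matching gap-dependent bounds for finitely many actions, and observed that the gap to be detected can be much smaller than the loss it causes. For MPC, \citet{Dogan2021} bounded the regret against an oracle MPC for a scheme with forced exploration. To our knowledge, no rate has been given for the losses of Bayesian MPC.

This paper determines that rate. We work with Gaussian noise, a Lipschitz model that is affine in a bounded parameter (Assumption~\ref{ass:model}), and an MPC objective with quadratic growth (Assumption~\ref{ass:growth}). Let $\CR^+(T)$ be the prior mean of the positive part of the regret on each plant. Suppose that in each episode we run the best of $K\le T$ posterior samples, so that $K=1$ is Bayesian MPC. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, in the worst case over problems and priors and up to logarithms,
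\begin{equation}\label{eq:main}
\CR^+(T)\asymp \sqrt T+\frac{T^{1-1/p}}{K},\qquad
p=\begin{cases}n+4&\text{if the MPC objective has a Lipschitz gradient,}\\ 2n+4&\text{in general.}\end{cases}
\end{equation}
Under these assumptions Bayesian MPC does learn the benchmark, in cost as well as in the applied inputs. Its exponent, however, tends to one as the number $n$ of states grows, even if a single scalar is unknown. The instances behind \eqref{eq:main} depend on $T$ and $K$, but the effect does not. One fixed linear system with a uniform prior already has $\CR^+(T)\gtrsim T^{(n+2)/(n+4)}/\log^2T$ for $K=1$ (Theorem~\ref{thm:fixed}). With bounded discrete noise and a two-point prior, the same system has zero Bayesian regret and linear $\CR^+$ (Proposition~\ref{prop:linear}).

The dimension enters because the planner consults the model along a noise-free trajectory, while data are collected along noisy ones. Two models that differ by $\eta^2$ on a ball of radius $\eta$ around a planned state can produce inputs that differ by $\eta$. Nominal MPC is not a stationary point of the true cost, so this changes the cost by order $\eta$. The plant enters the ball with probability of order $\eta^n$, and about $\eta^{-(n+4)}$ episodes are needed to tell the models apart. The main step of the upper bound shows that nothing worse can happen in the smooth case, and that the exponent does not deteriorate along the horizon.

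We first recall nominal MPC, define the regret and state the algorithm. We then derive the upper bound and finish with examples that show its sharpness.

\section{Nominal model predictive control and its closed-loop cost}

We consider systems of the form
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad k=0,\dots,N-1,
\end{equation}
with states $x_k\in\RR^n$, $n\ge1$, inputs $u_k\in\UU\subset\RR^m$ and parameter $\theta\in\Theta\subset\RR^d$. The stage cost $\ell(k,x_k,u_k;\theta)$ is measured with an additive error $\epsilon_k$. The variables $x_0$, $w_k\sim\mathcal N(0,\sigma_w^2I)$ and $\epsilon_k\sim\mathcal N(0,\sigma_\epsilon^2)$ are independent of each other and of $\theta$, and $\sigma_w,\sigma_\epsilon>0$. State constraints are soft. We minimize over their slack variables beforehand and include the resulting penalty in $\ell$.

For an input sequence $\bu=(\bar u_k,\dots,\bar u_{N-1})\in\UU^{N-k}$, the objective and the value of the MPC problem with parameter $\gamma$ are
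\begin{equation}\label{eq:mpc}
H_k^\gamma(x,\bu)\coloneqq\sum_{i=k}^{N-1}\ell(i,\bar x_i,\bar u_i;\gamma),\qquad
J_k^\gamma(x)\coloneqq\min_{\bu}H_k^\gamma(x,\bu),
\end{equation}
where $\bar x_k=x$, $\bar x_{i+1}=f(\bar x_i,\bar u_i;\gamma)$ and $J_N^\gamma=0$. The control law $\pi_\gamma(k,x)$ is the first element of the minimizer, which is unique and continuous in $(x,\gamma)$ under our assumptions. We write $\EE^\theta_\gamma$ for the expectation over one episode in which the plant $\theta$ is controlled by $\pi_\gamma$, and set
\[
V(\theta,\gamma)\coloneqq\EE^\theta_\gamma\sum_{k=0}^{N-1}\ell(k,x_k,u_k;\theta),\qquad v(\gamma)\coloneqq V(\gamma,\gamma).
\]
Throughout, $|\cdot|$ is the Euclidean norm, $\wt x\coloneqq1+|x|$ and $t_+\coloneqq\max\{t,0\}$.

\section{Problem formulation}

The parameter $\theta$ is drawn once from a known prior on $\Theta$. In episode $e=0,\dots,T-1$ the learner selects $\theta_e\in\Theta$ and applies $\pi_{\theta_e}$, with a fresh initial state and fresh noise. The data $\DD_e$ consist of the states, inputs and cost measurements of the episodes before $e$. The episodic regret and the expected regret on the plant $\theta$ are
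\[
\Delta_e\coloneqq V(\theta,\theta_e)-v(\theta),\qquad
R_T(\theta)\coloneqq\EE\Big[\sum_{e<T}\Delta_e\,\Big|\,\theta\Big].
\]
\citet{Wabersich2020a} bound $\CR(T)\coloneqq\EE R_T(\theta)$. We study the \emph{regret without cancellation}
\begin{equation}\label{eq:crplus}
\CR^+(T)\coloneqq\EE\,R_T(\theta)_+\le\sum_{e<T}\EE(\Delta_e)_+ .
\end{equation}
It equals $\CR(T)$ for an exact planner, and it gives the guarantee $\PP(R_T(\theta)\ge t)\le\CR^+(T)/t$. Our lower bounds hold for the left side of \eqref{eq:crplus} and our upper bounds for the right side. The results therefore do not depend on whether cancellation between episodes is allowed. We also measure the distance between the controllers themselves by
\[
\Gamma(\theta,\gamma)\coloneqq\EE^\theta_\gamma\sum_{k=0}^{N-1}|\pi_\gamma(k,x_k)-\pi_\theta(k,x_k)|.
\]

\section{Bayesian model predictive control with $K$ candidates}

We analyze the following procedure, which is Bayesian MPC for $K=1$.

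\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Bayesian MPC with $K$ candidates.} In each episode $e=0,\dots,T-1$:
\begin{enumerate}\itemsep0pt
\item Draw $\vartheta_1,\dots,\vartheta_K$ independently from the posterior given $\DD_e$.
\item Let $\theta_e$ be a candidate with the smallest $v(\vartheta_j)$, breaking ties uniformly at random.
\item Apply $u_k=\pi_{\theta_e}(k,x_k)$ for $k=0,\dots,N-1$ and record the measurements.
\end{enumerate}
\end{minipage}}
\end{center}

Obtaining optimism from several posterior samples is an established idea \citep{Asmuth2009,Agrawal2017}. Here each candidate is scored by the noisy closed-loop cost of its own MPC on its own model. The scores are computed between episodes and need no experiment. During an episode, one ordinary MPC problem is solved per time step for every $K$.

\section{Bound on the regret without cancellation}\label{sec:upper}

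We start from the decomposition of \citet{Osband2013},
\begin{equation}\label{eq:split}
\Delta_e=\underbrace{V(\theta,\theta_e)-v(\theta_e)}_{\text{model error}}+\underbrace{v(\theta_e)-v(\theta)}_{\text{benchmark error}}.
\end{equation}
For $K=1$ the benchmark error has mean zero, and existing analyses discard it. We have to bound its size. We first show that two models that predict well in closed loop yield similar MPC laws. We then bound the prediction errors and apply the comparison to two posterior samples.

\begin{assumption}\label{ass:model}
There is $L\ge1$ with the following properties. The sets $\Theta$ and $\UU$ are compact and lie in the centered balls of radius $L$, the set $\UU$ is convex, and $\EE|x_0|^{16}\le L$. The map $g\coloneqq(f,\ell)$ has the form $g(k,x,u;\theta)=g_0(k,x,u)+\Phi(k,x,u)\theta$ with known continuous $g_0,\Phi$ and $\|\Phi\|_F\le L\wt x^2$. For all $\theta\in\Theta$, the map $f$ is $L$-Lipschitz in $(x,u)$, we have $|f|\le L\wt x$ and $|\ell|\le L\wt x^2$, and
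\[
|\ell(k,x,u;\theta)-\ell(k,x',u';\theta)|\le L(\wt x+\wt{x'})\,|(x,u)-(x',u')|.
\]
\end{assumption}

In this section, $c$ and $C$ denote positive constants that depend only on $L,N,n,d,\sigma_w,\sigma_\epsilon$ and may change from line to line. By induction over the horizon, $\EE\wt{x_k}^{16}\le C$ for every plant and controller, every closed-loop cost-to-go is bounded in absolute value by $C\wt x^2$, and
\begin{equation}\label{eq:Jlip}
|J_k^\gamma(x)|\le C\wt x^2,\qquad |J_k^\gamma(x)-J_k^\gamma(y)|\le C(\wt x+\wt y)|x-y|.
\end{equation}
The first lemma is a standard simulation argument. As in \citet{Kakade2020} and \citet{Fan2021}, the Gaussian noise makes regularity of the closed-loop cost-to-go unnecessary.

\begin{lemma}\label{lem:sim}
Under Assumption~\ref{ass:model}, for all $\theta,\theta',\alpha,\beta\in\Theta$,
\[
|V(\theta,\alpha)-V(\theta',\beta)|\le C\,\EE^\theta_\alpha\sum_{k}\wt{x_k}^2\min\big\{1,|g(k,x_k,u_k;\theta)-g(k,x_k,\pi_\beta(k,x_k);\theta')|\big\}.
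\]
\end{lemma}
\begin{proof}
Let $V_k$ be the cost-to-go of $\pi_\beta$ on the plant $\theta'$, with $V_N=0$, and let $\bar V_k(y)=\EE V_k(y+w)$. Denote the two values of $g$ in the statement by $(f_k,\ell_k)$ and $(f_k',\ell_k')$. Telescoping gives
\[
V(\theta,\alpha)-V(\theta',\beta)=\EE^\theta_\alpha\sum_k\big[\ell_k-\ell_k'+\bar V_{k+1}(f_k)-\bar V_{k+1}(f_k')\big].
\]
Each summand is at most $C\wt{x_k}^2$ in absolute value. It is also at most $C\wt{x_k}^2|(f_k,\ell_k)-(f_k',\ell_k')|$, because $|\nabla\bar V_{k+1}(y)|=\sigma_w^{-2}|\EE[wV_{k+1}(y+w)]|\le C\wt y^2$.
\end{proof}

To pass from the values of MPC problems to their minimizers we use a second-order condition.

\begin{assumption}\label{ass:growth}
For all $k$, $x$ and $\gamma\in\Theta$, problem \eqref{eq:mpc} has a minimizer $\bu^*(x)$ such that $H_k^\gamma(x,\bu)\ge J_k^\gamma(x)+L^{-1}|\bu-\bu^*(x)|^2$ for all $\bu\in\UU^{N-k}$.
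\end{assumption}

We call the problem \emph{smooth} if every $H_k^\gamma$ has an $L$-Lipschitz gradient in $(x,\bu)$. All statements of this section hold with $p=2n+4$, and for smooth problems they also hold with $p=n+4$.

Assumption~\ref{ass:growth} holds whenever $f$ is affine in $(x,u)$ and $\ell-L^{-1}|u|^2$ is convex. This includes linear MPC with a positive definite input weight and exact penalties \citep{Kerrigan2000}. With quadratic costs and a sum of squared violations of linear constraints as the penalty, the problem is smooth. Neither linearity nor convexity is needed below.

We record two consequences. The function $Q_k^\gamma(x,u)\coloneqq\ell(k,x,u;\gamma)+J_{k+1}^\gamma(f(x,u;\gamma))$ is the minimum of $H_k^\gamma$ over all inputs but the first. Hence
\begin{equation}\label{eq:Q}
Q_k^\gamma(x,\pi_\gamma(k,x))=J_k^\gamma(x),\qquad Q_k^\gamma(x,u)\ge J_k^\gamma(x)+L^{-1}|u-\pi_\gamma(k,x)|^2 .
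\end{equation}
For a smooth problem, adding the growth inequalities at $x$ and $y$ gives
\[
2L^{-1}|\bu^*(x)-\bu^*(y)|^2\le L|x-y|\,|\bu^*(x)-\bu^*(y)|.
\]
Thus $\bu^*$ is Lipschitz. By Danskin's theorem $\nabla J_k^\gamma(x)=\nabla_xH_k^\gamma(x,\bu^*(x))$, so $\nabla J_k^\gamma$ is $C$-Lipschitz.

We now fix a plant $\theta\in\Theta$, two models $\alpha,\beta\in\Theta$ and a measurable error bound $\omega$ with values in $[0,1]$ such that
\begin{equation}\label{eq:omega}
\min\{1,|g(k,x,u;\gamma)-g(k,x,u;\theta)|\}\le\omega(k,x,u)\quad\text{for all $k,x,u$ and $\gamma\in\{\alpha,\beta\}$.}
\end{equation}
The errors that are visible in closed loop are
\[
Z_k^\gamma(x)\coloneqq\EE^\theta_\gamma\Big[\sum_{i=k}^{N-1}\omega(i,x_i,u_i)^2\,\Big|\,x_k=x\Big],\qquad W(\gamma)\coloneqq\EE^\theta_\gamma\sum_{i=0}^{N-1}\omega(i,x_i,u_i)^2 .
\]
The next lemma is the central step. It converts a mean-square bound into a pointwise one by the interpolation inequality that underlies the rates of nonparametric regression \citep{Stone1980}. Applying that inequality to its own output at every time step would give an exponent that worsens with $N$. We avoid this by applying it only to the increments of a one-sided maximum along a tube.

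\begin{lemma}\label{lem:key}
Under Assumptions~\ref{ass:model} and~\ref{ass:growth} and condition \eqref{eq:omega}, for all $k$ and $x$,
\[
|\pi_\alpha(k,x)-\pi_\beta(k,x)|\le C\wt x\big(Z_k^\alpha(x)^{1/p}+Z_k^\beta(x)^{1/p}\big).
\]
\end{lemma}
\begin{proof}
Put $D_i=J_i^\beta-J_i^\alpha$, $G_i(y)=f(y,\pi_\alpha(i,y);\theta)$ and $\omega_i(y)=\omega(i,y,\pi_\alpha(i,y))$. With $u=\pi_\alpha(i,y)$ we have
\begin{equation}\label{eq:onestep}
D_i(y)+L^{-1}|u-\pi_\beta(i,y)|^2\le Q_i^\beta(y,u)-Q_i^\alpha(y,u)\le D_{i+1}(G_i(y))+C\wt y^2\omega_i(y).
\end{equation}
The first inequality is \eqref{eq:Q}. For the second, replace $f$ and $\ell$ in both $Q$-functions by those of the plant $\theta$. If $\omega_i(y)<1$, the change is controlled by \eqref{eq:omega} and the Lipschitz bound in \eqref{eq:Jlip}. If $\omega_i(y)=1$, it is controlled by the bounds $C\wt y^2$ on all terms.

\emph{The tube.} Fix $k$ and $x$, and write $Z=Z_k^\alpha(x)$. Define
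\[
y_{k+1}=G_k(x),\quad y_{i+1}=G_i(y_i),\qquad r_{k+1}=0,\quad r_{i+1}=L(r_i+1+2L).
\]
Let $B_i$ and $B_i'$ be the closed balls around $y_i$ with radii $r_i$ and $r_i+1$. Since $f$ is $L$-Lipschitz and $\UU$ has diameter at most $2L$, we have $G_i(B_i')\subset B_{i+1}$. Also $\wt y\le C\wt x$ on all these balls.

Start the plant $\theta$ at $x_k=x$ under $\pi_\alpha$. The state $x_{k+1}$ is Gaussian with mean $y_{k+1}$, so its density is at least $c$ on $B_{k+1}'$. If $x_i$ has density at least $c$ on $B_i'$, then it lies in $B_i'$ with probability bounded below, and on this event $x_{i+1}$ is conditionally Gaussian with mean in $B_{i+1}$. By induction, every $x_i$ with $i>k$ has density at least $c$ on $B_i'$. Therefore
\begin{equation}\label{eq:tube}
\int_{B_i'}\omega_i(y)^2\,dy\le CZ,\qquad k<i<N.
\end{equation}

\emph{Interpolation.} Let $M_i=\max_{B_i}D_i$, so that $M_N=0$. For $k<i<N$ consider
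\[
F(y)=\frac{D_i(y)-M_{i+1}}{C_1\wt x^2},\qquad y\in B_i'.
\]
For a large enough constant $C_1$, \eqref{eq:onestep} gives $F\le\omega_i\le1$ and \eqref{eq:Jlip} shows that $F$ is $1$-Lipschitz. In the smooth case $\nabla F$ is $1$-Lipschitz as well. Let $h=F(y^*)$ be the maximum of $F$ over $B_i$, and suppose that $h>0$. Then $F(y^*+z)\ge h/2$ for $|z|\le h/2$. In the smooth case, the same bound holds on the half-ball where $|z|\le\sqrt h$ and $\nabla F(y^*)^\top z\ge0$. All these points lie in $B_i'$, because $h\le1$. The integral in \eqref{eq:tube} is thus at least $ch^{2+n}$ in general and at least $ch^{2+n/2}$ in the smooth case. In both cases $h^{p/2}\le CZ$. Hence, whatever the sign of $h$,
\[
M_i-M_{i+1}\le C\wt x^2Z^{2/p}.
\]

\emph{Symmetrization.} Summing over $i$ gives $D_{k+1}(G_k(x))=M_{k+1}\le C\wt x^2Z^{2/p}$. Moreover $\omega_k(x)\le\omega_k(x)^{4/p}\le Z^{2/p}$. Inequality \eqref{eq:onestep} at $(k,x)$ now yields
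\[
J_k^\beta(x)-J_k^\alpha(x)+L^{-1}|\pi_\alpha(k,x)-\pi_\beta(k,x)|^2\le C\wt x^2Z_k^\alpha(x)^{2/p}.
\]
Add the same inequality with $\alpha$ and $\beta$ exchanged. The value functions cancel, and taking square roots proves the claim.
\end{proof}

\begin{lemma}\label{lem:compare}
Under the conditions of Lemma~\ref{lem:key},
\begin{align}
|V(\theta,\alpha)-v(\alpha)|&\le C\,W(\alpha)^{1/2},\label{eq:modelerr}\\
|v(\alpha)-v(\beta)|+\Gamma(\beta,\alpha)&\le C\big(W(\alpha)^{1/p}+W(\beta)^{1/p}\big).\label{eq:bencherr}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sim} and the Cauchy--Schwarz inequality give \eqref{eq:modelerr}, and likewise its analogue for $\beta$.

On the plant $\theta$, let $\lambda$ be the density of the law of the state trajectory under $\pi_\alpha$ with respect to its law under $\pi_\beta$. The one-step means differ by at most $2L^2$, so $\EE^\theta_\beta\lambda^2\le\exp(4NL^4/\sigma_w^2)$. The inequalities of H\"older and Jensen, with $p\ge4$, give
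\[
\EE^\theta_\alpha\big[\wt{x_k}^4Z_k^\beta(x_k)^{1/p}\big]\le\big(\EE^\theta_\beta\lambda^2\big)^{1/2}\big(\EE^\theta_\beta\wt{x_k}^{16}\big)^{1/4}\big(\EE^\theta_\beta Z_k^\beta(x_k)^{4/p}\big)^{1/4}\le CW(\beta)^{1/p}.
\]
The corresponding bound for $Z_k^\alpha$ needs no change of measure. By Lemma~\ref{lem:key},
\begin{equation}\label{eq:inputs}
\EE^\theta_\alpha\sum_k\wt{x_k}^3|\pi_\alpha(k,x_k)-\pi_\beta(k,x_k)|\le C\big(W(\alpha)^{1/p}+W(\beta)^{1/p}\big).
\end{equation}
Since $g$ is $C\wt x$-Lipschitz in $u$, Lemma~\ref{lem:sim} bounds $|V(\theta,\alpha)-V(\theta,\beta)|$ by $C$ times the left side of \eqref{eq:inputs}. Together with \eqref{eq:modelerr} and $W\le N$, this bounds $|v(\alpha)-v(\beta)|$.

Finally, repeat the proof of Lemma~\ref{lem:sim} for the bounded stage cost $|\pi_\alpha-\pi_\beta|$, the plants $\theta$ and $\beta$, and the controller $\pi_\alpha$ on both. It shows that $\Gamma(\beta,\alpha)$ exceeds the left side of \eqref{eq:inputs} by at most $CW(\alpha)^{1/2}$.
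\end{proof}

We next obtain $\omega$ from confidence sets, following \citet{Russo2014}. These sets appear only in the analysis. Let $T\ge3$ and $\sigma=\max\{\sigma_w,\sigma_\epsilon\}$. Write $\Phi_{k,j}$ for the value of $\Phi$ at step $k$ of episode $j$, and let $\hat\theta_e$ be the ridge regression estimate from $\DD_e$ with unit regularization. Put
\[
\Lambda_e=I+\sum_{j<e}\sum_k\Phi_{k,j}^\top\Phi_{k,j},\qquad \rho_e=L+\sigma\sqrt{\log\det\Lambda_e+4\log T},
\]
and $\mathcal C_e=\{\gamma:|\Lambda_e^{1/2}(\gamma-\hat\theta_e)|\le\rho_e\}$. Theorem~2 of \citet{Abbasi2011} concerns linear regression with predictable regressors, conditionally $\sigma$-sub-Gaussian noise and $|\theta|\le L$. Applied to the scalar components of our measurements, it states that $\theta\in\mathcal C_e$ for all $e$ with probability at least $1-T^{-2}$. The set $\mathcal C_e$ is determined by $\DD_e$, so a posterior sample in episode $e$ also lies in $\mathcal C_e$ with probability at least $1-T^{-2}$. If $\theta,\alpha,\beta\in\mathcal C_e$, then \eqref{eq:omega} holds with
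\[
\omega^{(e)}(k,x,u)\coloneqq\min\{1,2\rho_e\|\Phi(k,x,u)\Lambda_e^{-1/2}\|_F\}.
\]
Let $W_e(\cdot)$ be the corresponding function $W$, which depends on $(\theta,\DD_e)$, and let $\bar W_e=\EE W_e(\theta_e)$.

\begin{lemma}\label{lem:width}
Under Assumption~\ref{ass:model}, $\sum_{e<T}\bar W_e\le C\log^2T$.
\end{lemma}
\begin{proof}
This is the usual elliptical potential argument. Let $X_e=\Lambda_e^{-1/2}(\Lambda_{e+1}-\Lambda_e)\Lambda_e^{-1/2}$. Along episode $e$,
\[
\sum_k\omega^{(e)}(k,x_k,u_k)^2\le4N\rho_T^2\min\{1,\tr X_e\}\le8N\rho_T^2\log\det(I+X_e).
\]
The left side has mean $\bar W_e$, and the right sides sum to $8N\rho_T^2\log\det\Lambda_T$. We have $\log\det\Lambda_T\le d\log(3+Y)$, where $Y=\sum_{j,k}\|\Phi_{k,j}\|_F^2$ has mean at most $CT$. The claim follows from the concavity of $t\mapsto\log^2(3+t)$ on $[0,\infty)$.
\end{proof}

We can now state the upper bound.

\begin{theorem}\label{thm:upper}
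Let the noise be Gaussian and let Assumptions~\ref{ass:model} and~\ref{ass:growth} hold. Let $p=2n+4$, or $p=n+4$ if the problem is smooth. For every prior on $\Theta$ and every $T\ge3$:
\begin{enumerate}
\item[(a)] Bayesian MPC ($K=1$) satisfies $|\CR(T)|\le C\sqrt T\log T$ and
\[
\sum_{e<T}\EE\big[|\Delta_e|+\Gamma(\theta,\theta_e)\big]\le C\,T^{1-1/p}(\log T)^{2/p}.
\]
\item[(b)] Bayesian MPC with $1\le K\le T$ candidates satisfies
\[
\CR^+(T)\le\sum_{e<T}\EE(\Delta_e)_+\le C\sqrt T\log T+\frac CK\,T^{1-1/p}(\log T)^{1+2/p}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $e$ and draw one more posterior sample $\vartheta_0$, which the algorithm does not use. Given $\DD_e$, the variables $\theta,\vartheta_0,\dots,\vartheta_K$ are independent and identically distributed. In particular, $(\theta,\theta_e)$ has the same law as $(\vartheta_0,\theta_e)$. All $K+2$ variables lie in $\mathcal C_e$ outside an event of probability at most $3/T$, and $V$ and $\Gamma$ are bounded. Lemma~\ref{lem:compare} with $\alpha=\theta_e$ and $\beta=\vartheta_0$ therefore gives, with $\phi\coloneqq W_e^{1/p}$,
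\begin{align}
\EE|V(\theta,\theta_e)-v(\theta_e)|&\le C\bar W_e^{1/2}+C/T,\label{eq:t1}\\
\EE\big[|v(\theta_e)-v(\theta)|+\Gamma(\theta,\theta_e)\big]&\le C\,\EE[\phi(\theta_e)+\phi(\vartheta_0)]+C/T,\label{eq:t2}\\
\EE\big(v(\theta_e)-v(\theta)\big)_+&\le C\,\EE\big[\ind{v(\vartheta_0)<v(\theta_e)}(\phi(\theta_e)+\phi(\vartheta_0))\big]+C/T.\label{eq:t3}
\end{align}
By Jensen's inequality and Lemma~\ref{lem:width},
\begin{equation}\label{eq:sums}
\sum_e\bar W_e^{1/2}\le C\sqrt T\log T,\qquad\sum_e\EE\phi(\theta_e)\le\sum_e\bar W_e^{1/p}\le CT^{1-1/p}(\log T)^{2/p}.
\end{equation}
For $K=1$, the benchmark error has mean zero and $\EE\phi(\vartheta_0)=\EE\phi(\theta_e)$. Part (a) follows from \eqref{eq:split}, \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:sums}.

For (b), condition on $(\theta,\DD_e)$, so that $\phi$ is a fixed bounded function. Let $t_j$ be the posterior quantile of $v(\vartheta_j)$, randomized independently and uniformly at atoms. The pairs $(\vartheta_j,t_j)$ are independent and identically distributed, and each $t_j$ is uniform on $[0,1]$. We may take $\theta_e$ to be the candidate with quantile $t_*=\min_{1\le j\le K}t_j$. Almost surely, $v(\vartheta_0)<v(\theta_e)$ implies $t_0<t_*$. Under the conditioning,
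\begin{align*}
\EE[\ind{t_0<t_*}\phi(\vartheta_0)]&=\EE[(1-t_0)^K\phi(\vartheta_0)]\le\EE[(1-t_1)^{K-1}\phi(\vartheta_1)]=\frac1K\,\EE\phi(\theta_e),\\
\EE[\ind{t_0<t_*}\phi(\theta_e)]&=\EE[t_*\phi(\theta_e)]\le\frac{\log T}K\,\EE\phi(\theta_e)+\frac CT,
\end{align*}
where the last step uses $\PP(t_*>K^{-1}\log T)\le1/T$. Insert these bounds into \eqref{eq:t3} and use \eqref{eq:split}, \eqref{eq:t1} and \eqref{eq:sums}.
\end{proof}

Part (a) says that the cost and the inputs of Bayesian MPC converge in mean to those of the benchmark, on average over the episodes and without any excitation condition. By part (b), $K=\lceil T^{1/2-1/p}\rceil$ candidates restore the rate $\tilde O(\sqrt T)$. Exact scores are not needed. If the candidates are ranked by a measurable function $\hat v$ with $|\hat v-v|\le\zeta$, the same proof with the quantiles of $\hat v$ adds $2\zeta T$ to the bound in (b).

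\section{Examples and matching lower bounds}\label{sec:lower}

All examples have linear dynamics, convex costs, $x_0=0$, $\sigma_w=\sigma_\epsilon=1$ and $d=1$. In each of them $\ell-\frac12|u|^2$ is convex, and Assumptions~\ref{ass:model} and~\ref{ass:growth} hold with a constant $L$ that depends only on $n$. We write $x^{(j)}$ for the coordinates of $x$ and $\eone$ for the first unit vector.

\paragraph{A smooth problem with an uncertain actuator.}
Let $N=3$, $u=(a,b)\in[0,1]^2$, $\theta\in[0,1]$ and
\begin{equation}\label{eq:exA}
\begin{gathered}
f=(a+\theta b)\eone,\\
\ell(0,\cdot)=\tfrac12|u|^2+b,\qquad\ell(1,\cdot)=\tfrac12a^2+q(x,b),\qquad\ell(2,\cdot)=\tfrac12|u|^2-x^{(1)},
\end{gathered}
\end{equation}
where
\[
q(x,b)=\tfrac12b^2+\tfrac14(x^{(1)}-b)^2+\tfrac12(x^{(1)}-1)_+^2+\tfrac12\sum_{j=1}^n\big[(b+x^{(j)})_+^2+(b-x^{(j)})_+^2\big].
\]
Only the gain of the second actuator is unknown. The problem is smooth, and with slack variables \eqref{eq:mpc} is a quadratic program.

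We compute $\pi_\gamma$ backwards. At $k=2$ the input is zero. At $k=1$ it is $(1,b_\gamma(x))$, where $b_\gamma(x)$ minimizes $q(x,b)-\gamma b$. The function $q(x,\cdot)$ is $1$-strongly convex with $\partial_bq(x,0)=\|x\|_1-x^{(1)}/2\ge\|x\|_1/2$. Hence
\begin{equation}\label{eq:bump}
0\le b_\gamma(x)\le\gamma\,\ind{\|x\|_1<2\gamma},\qquad\text{and so}\qquad\EE\,b_\gamma(x_1)^2\le C\gamma^{n+2}.
\end{equation}
At $k=0$ the controller minimizes $\frac12a_0^2+\frac12b_0^2+b_0+q((a_0+\gamma b_0)\eone,b_1)-\gamma b_1$. For $0\le a\le b\le1$ we have $q(a\eone,b)=(n+\frac12)b^2+a^2+\frac14(a-b)^2$. At the point
\[
(a_0,b_0,b_1)=(\kappa\gamma,0,7\kappa\gamma),\qquad\kappa\coloneqq1/(14n+10),
\]
the derivatives in $a_0$ and $b_1$ vanish and the derivative in $b_0$ is $1-\kappa\gamma^2>0$. By convexity this point is the minimizer. For $\gamma>0$ the plan thus always counts on the uncertain actuator, while for small $\gamma$ the closed loop rarely uses it.

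The closed-loop cost is $V(\theta,\gamma)=\psi(\kappa\gamma)-\frac12+\chi(\theta,\gamma)$, where $x_1=\kappa\gamma\eone+w$ and
\begin{align*}
\psi(a)&=\tfrac12a^2+\EE q(a\eone+w,0)=\text{const}+\tfrac54a^2+\tfrac12\EE(a+w^{(1)}-1)_+^2,\\
\chi(\theta,\gamma)&=\EE\big[q(x_1,b_\gamma(x_1))-q(x_1,0)-\theta b_\gamma(x_1)\big].
\end{align*}
The function $\psi$ is convex with $s\coloneqq\psi'(0)=\EE(w^{(1)}-1)_+>0$. This slope comes from the soft constraint $x^{(1)}\le1$, which the nominal plan never reaches. The definition of $b_\theta$ gives $\chi(\theta,\theta)\le0$, and $q(x,b)-q(x,0)\ge b^2/2$ gives $\chi(\theta,\gamma)\ge-\theta^2/2$. Consequently
\begin{equation}\label{eq:loss}
V(\theta,\gamma)-v(\theta)\ge\psi(\kappa\gamma)-\psi(\kappa\theta)-\theta^2/2\ge s\kappa\gamma-C\theta.
\end{equation}
Now restrict $\Theta$ to $\{0,\eta\}$. On the plant $0$, the wrong controller loses at least $s\kappa\eta$ per episode. By \eqref{eq:bump}, under either controller one episode contributes at most $C\eta^{n+4}$ to the Kullback--Leibler (KL) divergence between the two plants.

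\paragraph{A problem with piecewise linear penalties.}
Let $N=3$, $u\in[0,1]$, $\Theta=\{0,1\}$ and $0<\eta\le1/20$. The dynamics $f=\eta x+u\eone$ are known, and the price of the last input is not:
\begin{gather*}
\ell(0,\cdot)=\tfrac12u^2,\qquad\ell(1,\cdot)=\tfrac12u^2+3u+(x^{(1)}-1)_+,\\
\ell(2,\cdot)=\tfrac12u^2+\theta u+\max\{2\|x\|_\infty,\,3\eta^2-x^{(1)}-u\}.
\end{gather*}
At $k=2$, the controller $\pi_1$ applies zero and $\pi_0$ applies
\[
\tilde u(x)=(3\eta^2-x^{(1)}-2\|x\|_\infty)_+\le3\eta^2\,\ind{\|x\|_\infty<3\eta^2}.
\]
The values are $J_2^1(x)=\max\{2\|x\|_\infty,3\eta^2-x^{(1)}\}$ and $J_2^0(x)=2\|x\|_\infty+\frac12\tilde u(x)^2$. Both are minima over $u$ of functions that are $2$-Lipschitz in $\|\cdot\|_\infty$, so both controllers apply zero at $k=1$. At $k=0$ they minimize the convex function $\frac12u^2+J_2^\gamma(\eta u\eone)$. For $\gamma=1$ the minimizer is the kink $u=\eta$. For $\gamma=0$ it is $u=0$, since the right derivative there is $2\eta-9\eta^3>0$.

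Let $\xi=\eta w_0+w_1$. On the plant $0$, the last stage cost is at least $J_2^0$, with equality under $\pi_0$. Therefore
\begin{align*}
V(0,1)-v(0)&\ge\EE\big[(\eta+w_0^{(1)}-1)_+-(w_0^{(1)}-1)_+\big]+\EE\big[J_2^0(\eta^2\eone+\xi)-J_2^0(\xi)\big]\\
&\ge\eta\,\PP(w_0^{(1)}>1)-2\eta^2\ge\eta/20.
\end{align*}
Only the last cost measurement depends on $\theta$. Since $x_2$ has density at most one, an episode contributes at most $\frac12(3\eta^2)^2(6\eta^2)^n=C\eta^{2n+4}$ to the KL divergence.

\medskip
In both examples a wrong controller costs $c\eta$ and an episode carries information at most $C\eta^p$. This gives the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $p\in\{n+4,2n+4\}$. There are constants $L,c>0$, depending only on $n$, with the following property. For all $T\ge3$ and $K\ge1$ there are a problem and a two-point prior such that
\[
\CR^+(T)\ge c\Big(\sqrt T+\frac{T^{1-1/p}}K\Big)
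\]
for every rule that selects $\theta_e$ among $K$ independent posterior samples. The problem has Gaussian noise, linear dynamics, convex costs, $d=1$ and $N\le3$. It satisfies Assumptions~\ref{ass:model} and~\ref{ass:growth}, and it is smooth if $p=n+4$.
\end{theorem}
\begin{proof}
It suffices to attain each term separately. For the second term, take the example that corresponds to $p$ and write $\Theta=\{0,\gamma\}$. Give the plant $0$ prior mass $1/(K+1)$. Choose $\eta=c'T^{-1/p}$ with $c'$ so small that the KL divergence accumulated over $T$ episodes is at most $1/8$.

Let $\lambda_e$ be the likelihood ratio of $\gamma$ to $0$ given $\DD_e$. By Pinsker's inequality, the total variation distance $\EE[(1-\lambda_e)_+\mid\theta=0]$ is at most $1/4$. Hence $\PP(\lambda_e\ge1/2\mid\theta=0)\ge1/2$. Given $\DD_e$, all $K$ candidates equal $\gamma$ with probability
\[
\Big(\frac{K\lambda_e}{1+K\lambda_e}\Big)^K\ge\exp(-1/\lambda_e).
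\]
Thus $\PP(\theta_e=\gamma\mid\theta=0)\ge\frac12\exp(-2)$. On the plant $0$, we have $\Delta_e\ge c\eta$ if $\theta_e=\gamma$ and $\Delta_e=0$ otherwise. It follows that $R_T(0)\ge cT^{1-1/p}$, and $\CR^+(T)\ge R_T(0)/(K+1)$.

For the first term we use the familiar example of an uninformative action, as in \citet{Broder2012}. Let $N=1$, $f=0$, $u\in[0,1]$ and $\ell=\frac12u^2-\theta u$, with $\theta=\pm\eta$ equally likely and $\eta=(16T)^{-1/4}$. The two controllers apply $\eta$ and $0$, and the wrong one loses at least $\eta^2/2$. The KL divergence is at most $2T\eta^4=1/8$, so in each episode the wrong controller is used with probability at least $3/8$. Hence $\CR^+(T)\ge c\sqrt T$.
\end{proof}

The prior in Theorem~\ref{thm:lower} is tuned to $T$. We now show that Bayesian MPC is also slow for a fixed problem and a fixed prior density, with an exponent arbitrarily close to the worst case.

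\begin{theorem}\label{thm:fixed}
Consider problem \eqref{eq:exA} with Gaussian noise, $K=1$ and the prior density $\nu\theta^{\nu-1}$ on $[0,1]$, where $0<\nu\le1$. There is $c>0$, depending only on $n$ and $\nu$, such that for all sufficiently large $T$,
\[
\CR^+(T)\ge c\,T^{1-\frac{1+\nu}{n+4}}(\log T)^{-1-\nu}.
\]
In particular, the uniform prior gives $\CR^+(T)\ge c\,T^{(n+2)/(n+4)}/\log^2T$.
\end{theorem}
\begin{proof}
Let $\eta=T^{-1/(n+4)}$ and $\varepsilon=\eta/\log T$. Let $\PP'$ and $\EE'$ denote conditioning on $\{\theta\le\tau\varepsilon\}$, where the constant $\tau\in(0,1]$ is chosen at the end. Until then, no constant depends on $\tau$.

Write $\tilde b_e$ for the second input at step $1$ of episode $e$. It is the only regressor that can be nonzero. In the notation of Section~\ref{sec:upper}, $\Lambda_e=1+\sum_{j<e}\tilde b_j^2\le1+T$ and $\rho_e^2\le C\log T$. The log-likelihood of $\gamma$ relative to $0$ is
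\begin{equation}\label{eq:loglik}
\gamma\Lambda_e\hat\theta_e-\tfrac12\gamma^2(\Lambda_e-1).
\end{equation}
Let $\mathcal E$ be the event that $\theta,\theta_e\in\mathcal C_e$ for all $e<T$. Its complement has probability at most $2/T$. Hence $\PP'(\mathcal E^c)\le2T^{-1}(\tau\varepsilon)^{-\nu}\le1/4$ for large $T$.

On $\mathcal E\cap\{\theta\le\eta\}$, a sample $\theta_e>2\eta$ is possible only while $\Lambda_e\le4\rho_e^2/\eta^2$. Considering the last such episode, we obtain
\[
\Lambda_T\le C\eta^{-2}\log T+\sum_{e<T}\tilde b_e^2\,\ind{\theta_e\le2\eta}.
\]
By \eqref{eq:bump}, the sum has $\PP'$-mean at most $CT\eta^{n+2}=C\eta^{-2}$. On the same event, $\Lambda_e|\hat\theta_e|\le\Lambda_e\eta+\rho_e\Lambda_e^{1/2}$. By Markov's inequality, each of the events
\[
\mathcal A_e=\big\{\Lambda_e\le C\eta^{-2}\log T,\ \ \Lambda_e|\hat\theta_e|\le C\eta^{-1}\log T\big\}
\]
therefore has $\PP'$-probability at least $1/2$.

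The event $\mathcal A_e$ is determined by $\DD_e$. On it, \eqref{eq:loglik} is bounded in absolute value by a constant for $\gamma\in[0,2\varepsilon]$. The prior masses of $[\varepsilon,2\varepsilon]$ and $[0,\varepsilon)$ have ratio $2^\nu-1$, so the ratio of their posterior masses is bounded below. The posterior mass of $[\varepsilon,1]$ is then bounded below as well. Given $(\theta,\DD_e)$, the sample $\theta_e$ follows the posterior, and hence $\EE'\theta_e\ge c_0\varepsilon$ for a constant $c_0>0$.

By \eqref{eq:loss}, $\EE'\Delta_e\ge(s\kappa c_0-C\tau)\varepsilon$. Choose $\tau$ so small that this is at least $s\kappa c_0\varepsilon/2$. Then $\CR^+(T)\ge(\tau\varepsilon)^\nu\sum_e\EE'\Delta_e\ge cT\varepsilon^{1+\nu}$.
\end{proof}

Lemma~\ref{lem:key} uses that the noise can place the state near any planned state. Sub-Gaussian noise, which is all that \citet{Wabersich2020a} require, need not do so.

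\begin{proposition}\label{prop:linear}
In problem \eqref{eq:exA}, let the coordinates of the process noise be independent uniform signs, and let the prior be uniform on $\{0,1/4\}$. Then there is $\delta>0$ such that Bayesian MPC has $\CR(T)=0$ and $R_T(0)=-R_T(1/4)=\delta T/2$ for all $T$.
\end{proposition}
\begin{proof}
The MPC laws do not depend on the noise. Under either law $\|x_1\|_1\ge1-\kappa/4>1/2$, so by the pointwise bound in \eqref{eq:bump} the second actuator is never used. The posterior therefore equals the prior in every episode, and $\chi=0$. Hence $\Delta_e=\psi(\kappa\theta_e)-\psi(\kappa\theta)$, where $\theta_e$ is an independent copy of $\theta$. The formula for $\psi$ holds for any centered noise of finite variance, and it gives $\delta\coloneqq\psi(\kappa/4)-\psi(0)>0$.
\end{proof}

All signals in this example are bounded, and its Bayesian regret is consistent with the known bound. Nevertheless, the algorithm learns nothing and runs the wrong controller in half of the episodes on average.

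\section{Conclusion}

Because nominal MPC is not optimal, the Bayesian regret of Bayesian MPC can be a small difference between large gains and large losses. For Gaussian noise and under Assumptions~\ref{ass:model} and~\ref{ass:growth}, we determined the worst-case size of the losses up to logarithms. The exponent depends only on the number of states and on the smoothness of the MPC objective. Selecting among $K$ posterior samples reduces the worst-case losses by the factor $K$, down to $\sqrt T$, and leaves the online computation unchanged. We did not optimize the constants, which grow rapidly with the horizon. Our lower bounds for the smooth problem arise from plants whose uncertain actuator is nearly ineffective, and the rate on a typical plant of a given problem remains open.

\end{document}
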